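# A Simply Constrained Reformulation of Monotone Variational Inequalities with Nonconcave Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a monotone variational inequality on a compact convex set described by smooth inequalities that need not be concave. We cast its Karush-Kuhn-Tucker (KKT) system as the minimization, subject to bounds only, of an explicit continuously differentiable function containing a weight. If the constraint functions are quasiconcave and have nonzero gradients wherever they are nonpositive, then every stationary point is a KKT point once the weight exceeds a threshold independent of the monotone mapping. Without any generalized concavity, the same conclusion holds on each prescribed level set for large weights, provided the feasible set has interior points and one of two conditions is met. The first is linear independence of the active gradients, with Lipschitzian Hessians. The second is that the constraints are polynomials with nonzero active gradients; here an explicit correction of the constraints and a larger exponent are used. Two impossibility theorems show that the dependence on the description and the larger exponent cannot be avoided. For data with Lipschitzian derivatives and a feasible starting point, we give an algorithm that finds the weight itself, has a global rate of convergence, and converges quadratically to BD-regular solutions.

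**Key words.** KKT conditions, variational inequalities, merit functions, quasiconcave constraints, convex sets with nonconvex representation, global convergence, quadratic convergence.

**AMS subject classification.** 90C33, 90C30, 90C26.

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be of class $C^1$, let $g:\mathbb R^n\to\mathbb R^m$ be of class $C^2$, and suppose that
$$X:=\{x\in\mathbb R^n\mid g(x)\ge0\}$$
is nonempty, compact and convex. The variational inequality problem VIP$(X,F)$ asks for $x^*\in X$ with $F(x^*)^T(x-x^*)\ge0$ for all $x\in X$. With $w=(x,z)$ and $L(w):=F(x)-\nabla g(x)z$, its KKT system is
$$L(w)=0,\qquad g(x)\ge0,\quad z\ge0,\quad z^Tg(x)=0. \tag{1}$$
Since $X$ is convex, the $x$-part of every KKT point solves VIP$(X,F)$.

Using Fischer's function $\varphi(a,b)=\sqrt{a^2+b^2}-a-b$ [11], put
$$\Phi(w):=\big(L(w),\varphi(g_1(x),z_1),\dots,\varphi(g_m(x),z_m)\big),\qquad \Psi:=\tfrac12\|\Phi\|^2 .$$
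Facchinei, Fischer, Kanzow and Peng [9] proposed to solve (1) through
$$\min\ \Psi(w)\quad\text{s.t.}\quad z\ge0. \tag{2}$$
They wanted descent methods to be reliable for monotone problems over convex sets given by nonlinear inequalities. They proved that a stationary point of (2) solves (1) if $F$ is monotone, every $g_i$ is concave, and the Jacobian of $L$ with respect to $x$ is positive definite on a certain cone.

Concavity, however, is a property of the description of $X$, and the variational inequality depends only on $X$. The difference matters even on a half-line. Let
$$F(x)=2x+\tfrac{22}5,\qquad g(x)=3+x+\tfrac12x^2+\tfrac52x^3 .$$
Then $F$ is strongly monotone, $g'>0$ everywhere, and $g(x)\ge0$ means $x\ge-1$. At $(x,z)=(0,4)$ we have $L=2/5$ and $\varphi=-2$, and yet $\nabla\Psi=0$. With the description $x+1\ge0$ no such point exists.

For convex minimization it is known that the description hardly matters. Arrow and Enthoven [2] extended KKT theory to quasiconcave constraints. Lasserre [16, 17] showed that the KKT conditions and the logarithmic barrier method remain valid for any description of a convex set that has a Slater point and nonzero active gradients. His method is driven by the objective function, which a variational inequality lacks. A merit function for (1) involves $\nabla g$, so its stationary points depend on the Hessians of the constraints, and these may now be indefinite.

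To our knowledge, no reformulation of (1) covering this situation is available. The stationarity results for KKT merit functions in [1, 9, 10] rest on concavity or on a semidefiniteness hypothesis that concavity serves to guarantee. Regularized gap functions [12, 19, 23] are independent of the description, but each evaluation requires a projection onto $X$, which is here a nonlinear program with nonconvex data. The recent projection-free methods in [21, 22] assume concave constraints.

We propose the following function. Fix a compact box $B\supseteq X$ with nonempty interior. Include its $2n$ inequalities, written with unit gradients, among the constraints $g_i\ge0$. Choose $\varepsilon>0$ with $\varepsilon\|x\|\le\frac12$ on $B$, and set
$$\tau(w):=\|L(w)\|+\varepsilon x^TL(w),\qquad \sigma(a,b):=\big(ab-\varphi(a,b)\big)_+ .$$
For a weight $\kappa>0$ and an exponent $p\ge1$, define
$$\Theta(w):=\frac{\tau(w)^{2p}}{2p}+\frac\kappa2\sum_{i=1}^m\sigma(g_i(x),z_i)^2+\frac\kappa2\|g(x)_-\|^2, \tag{3}$$
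and consider
$$\min\ \Theta(w)\quad\text{s.t.}\quad w\in W:=B\times\mathbb R^m_+ . \tag{4}$$
For mappings $F$ that are merely monotone on $B$, we prove the following.

- Let each $g_i$ be quasiconcave, with nonzero gradient where $g_i\le0$. If $p=1$ and $\kappa$ exceeds an explicit threshold independent of $F$, then all stationary points of (4) solve (1) (Theorem 3.2).
- Let $X$ have interior points. On any prescribed level set, and for large $\kappa$, the conclusion extends to every description with Lipschitzian Hessians and linearly independent active gradients. After an explicit correction of $g$, and for large $p$, it extends to every polynomial description with nonzero active gradients (Theorem 3.3 and Corollary 3.4). For polynomials this is Lasserre's whole class.
- Under a mild continuity requirement, no single formula in finitely many derivatives of $g$ at $x$ works for all quasiconcave descriptions (Theorem 3.5). Moreover, for one polynomial description and one monotone $F$, every continuous function comparable to a power of $\|\Phi\|$ has infinitely many local minimizers that are not KKT points (Theorem 3.6).

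Several ingredients come from earlier work. The quotient $\tau/\varepsilon$ is the gap function [14] of $L$ over a ball, and Marcotte [18] observed that gap functions admit descent under plain monotonicity. The product $ab$ in $\sigma$ is taken from the penalized function of Chen, Chen and Kanzow [6]. Threshold weights and their automatic adjustment are familiar from exact penalty methods [8, 13]. The new point is that the product term contributes a cubic expression to the stationarity conditions, which together with the gap term outweighs the indefinite part of the Hessians.

Section 2 derives curvature estimates from the convexity of $X$. Section 3 studies the stationary points of (4). Section 4 states an algorithm, and Section 5 analyzes it.

**Notation.** We write $I=\{1,\dots,m\}$, $a_+=\max\{a,0\}$ and $a_-=(-a)_+$, componentwise for vectors. The columns of $\nabla g$ are the gradients $\nabla g_i$, and norms are Euclidean. We put
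$$X_i:=\{x\in X\mid g_i(x)=0\},\qquad \rho_i(x):=g_i(x)_++\|g(x)_-\|,$$
so that $X_i$ is the zero set of $\rho_i$. The letter $K$ denotes constants that may change from line to line. Affine equality constraints are assumed to have been eliminated.

## 2 Preliminaries

From now on, $F$ is monotone on $B$, so that its Jacobian $F'$ is positive semidefinite there. For $w\in W$ put
$$M:=F'(x)-\sum_i z_i\nabla^2g_i(x),\qquad \eta:=\tau^{2p-1},\qquad e:=\frac L{\|L\|}+\varepsilon x,$$
with $e:=0$ if $L=0$. Then $\frac12\|L\|\le\tau\le\frac32\|L\|$, $\|e\|\le2$ and $e^TL=\tau$.

Let $\sigma_i:=\sigma(g_i(x),z_i)$, and write $\sigma$ also for the vector of these numbers. Let $u_i$ and $v_i$ be the partial derivatives of $\frac12\sigma(a,b)^2$ with respect to $a$ and $b$ at $(g_i(x),z_i)$.

**Proposition 2.1** *The following hold on $W$.*

*(a) We have $\sigma_i=u_i=v_i=0$ unless $g_i(x)>0$ and $z_i>0$. Moreover, $0\le u_i\le(1+z_i)\sigma_i$, $v_i\ge0$, and*
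$$u_iv_i\ge\sigma_i^3,\qquad z_iv_i\le\sigma_i^2,\qquad z_i\,g_i(x)_+\le\sigma_i. \tag{5}$$

*(b) The function $\Theta$ is continuously differentiable, with*
$$\nabla_x\Theta=\eta(M^Te+\varepsilon L)+\kappa\nabla g\,(u-g_-),\qquad \nabla_z\Theta=-\eta\nabla g^Te+\kappa v. \tag{6}$$
*Its gradient is locally Lipschitzian if $F'$ and all $\nabla^2g_i$ are.*

*(c) For fixed $\kappa$, on each bounded subset of $W$,*
$$K^{-1}\|\Phi\|^{2p}\le\Theta\le K\|\Phi\|^2. \tag{7}$$
*In particular, the zeros of $\Theta$ in $W$ are exactly the KKT points.*

**Proof.** (a) If $a\le0\le b$, or if $b=0$, then $ab\le0\le\varphi(a,b)$ and so $\sigma(a,b)=0$. For $a,b>0$ let $r=\sqrt{a^2+b^2}$, $a'=1-a/r$ and $b'=1-b/r$. Then $a',b'\in[0,1]$ and $\sigma=a'a+b'b+ab$. The partial derivatives of $\sigma$ are $a'+b$ and $b'+a$. Their product is at least $\sigma$, and $b(b'+a)\le\sigma$. This gives (a).

(b) As a function of $(x,L,g,z)$, each term of (3) is a power, with exponent at least two, of a nonnegative locally Lipschitzian function that is smooth where it is positive. Hence it is $C^1$, and the chain rule gives (6).

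Off the zero set of each term, its second derivatives are bounded on bounded sets. Indeed, the Hessians of $\|L\|$ and of $r$ have order $1/\|L\|$ and $1/r$, and they are multiplied by factors $O(\|L\|)$ and $O(r)$. The Lipschitz property follows.

(c) For bounded $(a,b)$ with $b\ge0$, both $|\varphi(a,b)|$ and $\sigma(a,b)+a_-$ lie between positive multiples of $|\min\{a,b\}|$. For $\varphi$ this is shown in [20], and the other case follows from it. □

We use two sets of hypotheses on the description of $X$.

**Definition 2.2** *The description is* quasiconcave *if each $g_i$ is quasiconcave on an open convex set containing $B$, and $\nabla g_i(x)\ne0$ whenever $x\in B$ and $g_i(x)\le0$. It is* nondegenerate *if the convex set $X$ has an interior point and $\nabla g_i\neq0$ on $X_i$ for every $i$.*

For a quasiconcave description and $x,y\in B$,
$$g_i(x)\le0,\quad g_i(y)>g_i(x)\quad\Longrightarrow\quad\nabla g_i(x)^T(y-x)>0. \tag{8}$$
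Indeed, quasiconcavity gives the weak inequality for all points near $y$, and $\nabla g_i(x)\ne0$.

**Lemma 2.3** *Let the description be nondegenerate, and let $c$ be an interior point of $X$. There are $\gamma,K>0$ such that every $w\in W$ with $\|g(x)_-\|\le\gamma$ satisfies*
$$\nabla g_i(x)^T(c-x)\ge\gamma\quad\text{whenever }g_i(x)\le\gamma, \tag{9}$$
$$\|z\|\le K(1+\|L\|+\|\sigma\|). \tag{10}$$
*If the description is also quasiconcave, the restriction on $g(x)_-$ can be omitted.*

**Proof.** Let $x\in X_i$. Since $g_i\ge0$ on the convex set $X$, we have $\nabla g_i(x)^T(y-x)\ge0$ for all $y\in X$. The inequality is strict for the interior point $y=c$. Compactness now gives (9).

In particular $c\notin X_i$, so $g_i(c)>0$. In the quasiconcave case, (8) therefore gives the strict inequality at all $x\in B$ with $g_i(x)\le0$, and compactness applies again.

If $g_i(x)>\gamma$, then $z_i\le\sigma_i/\gamma$ by (5). To bound the other multipliers, multiply $\nabla g\,z=F-L$ by $(c-x)^T$ and use (9). □

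We call $g_i$ *tangentially concave* at $x$ if $\nabla g_i(x)\ne0$ and $d^T\nabla^2g_i(x)d\le0$ for all $d\perp\nabla g_i(x)$. Splitting an arbitrary $d$ into its tangential and normal parts, we then obtain
$$d^T\nabla^2g_i(x)d\le\frac{4\|\nabla^2g_i(x)\|}{\|\nabla g_i(x)\|}\,|\nabla g_i(x)^Td|\qquad(\|d\|\le2). \tag{11}$$
The next lemma expresses the familiar fact that the boundary of a convex set has nonnegative curvature; compare [15].

**Lemma 2.4** *(a) Let $\nabla g_i(x)\ne0$. Suppose that, near $x$, the level surface of $g_i$ through $x$ lies in a convex set on which $g_i\ge g_i(x)$. Then $g_i$ is tangentially concave at $x$.*

*(b) For a nondegenerate description, at least one active constraint is tangentially concave at each boundary point of $X$.*

**Proof.** (a) Given $d\perp\nabla g_i(x)$, take a $C^2$ curve $y(t)$ in the surface with $y(0)=x$ and $y'(0)=d$. By assumption, $\nabla g_i(x)^T(y(t)-x)\ge0$ for small $t$. Hence
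$$d^T\nabla^2g_i(x)d=-\nabla g_i(x)^Ty''(0)\le0.$$

(b) The finitely many closed sets $X_i$ cover $\partial X$. Hence the union of their interiors relative to $\partial X$ is dense in $\partial X$.

Let $x$ lie in the relative interior of $X_i$. Suppose that $y$ is close to $x$, $g_i(y)=0$ and $y\notin X$. The segment from $y$ to $c$ meets $\partial X$ at a point $y'\ne y$ close to $x$, so $g_i(y')=0$. This is impossible, because $g_i$ increases strictly from $y$ to $y'$ by (9). Thus the surface $g_i=0$ lies in $X$ near $x$, and (a) applies.

The assertion at the remaining boundary points follows by taking limits, since $\nabla g_i\ne0$ on $X_i$. □

Our analysis needs a quantitative form of tangential concavity that remains valid off the boundary. For $\alpha\in(0,1]$, we say that *condition $(C_\alpha)$* holds if there is a constant $C$ with
$$d^T\nabla^2g_i(x)d\le C\big(|\nabla g_i(x)^Td|+\rho_i(x)^\alpha\big)\qquad(x\in B,\ \|d\|\le2,\ i\in I).$$

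**Proposition 2.5** *(a) For a quasiconcave description there is $C\ge0$ such that*
$$d^T\nabla^2g_i(x)d\le C\big(|\nabla g_i(x)^Td|+g_i(x)_+\big)\qquad(x\in B,\ \|d\|\le2,\ i\in I). \tag{12}$$
*In particular, $(C_1)$ holds.*

*(b) Let the description be nondegenerate, with locally Lipschitzian Hessians. Then $(C_1)$ holds if the active gradients are linearly independent at each point of $X$, or if every set $\{g_i\ge0\}$ is convex.*

*(c) If each $g_i$ is semialgebraic and tangentially concave on $X_i$, then $(C_\alpha)$ holds for some $\alpha$.*

**Proof.** (a) For small $\gamma>0$, the gradient of $g_i$ does not vanish on the compact set $\{x\in B\mid g_i(x)\le\gamma\}$. There we use Lemma 2.4 (a) and (11). On the rest of $B$, the left side of (12) is at most $4\|\nabla^2g_i(x)\|\,g_i(x)/\gamma$.

(b) By compactness it suffices to argue near a given $\bar x\in B$. If $\bar x\notin X_i$, then $\rho_i(\bar x)>0$ and the inequality is immediate. Let $\bar x\in X_i$. We claim that each $x$ near $\bar x$ lies within distance $K\rho_i(x)$ of a point $\hat x$ at which $g_i$ is tangentially concave.

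If $\{g_i\ge0\}$ is convex, take a nearest point of the surface $g_i=0$ and use Lemma 2.4 (a).

Under linear independence, the constraints active at $\bar x$ form part of a local coordinate system. Choose $\hat x$ with $g_i(\hat x)=0$, with $g_j(\hat x)=g_j(x)_+$ for the other indices active at $\bar x$, and with the remaining coordinates unchanged. Then $\hat x\in X_i$ and $\|x-\hat x\|\le K\rho_i(x)$. The same coordinates show that $\hat x$ is a limit of points of $X_i$ at which no other constraint is active. Lemma 2.4 (a) applies at those points, and the claim follows by continuity.

Now apply (11) at $\hat x$ and use the Lipschitz continuity of $\nabla g_i$ and $\nabla^2g_i$.

(c) For large $C_0$, the function
$$D_i(x):=\max_{\|d\|\le2}\big(d^T\nabla^2g_i(x)d-C_0|\nabla g_i(x)^Td|\big)\ge0$$
vanishes on $X_i$ by (11). Łojasiewicz's inequality [5, Corollary 2.6.7] states that if $D$ and $\rho$ are continuous semialgebraic functions on a compact semialgebraic set, and $D$ vanishes wherever $\rho$ does, then $|D|^N\le K|\rho|$ for some positive integer $N$. Apply it to $D_i$ and $\rho_i$ on $B$. □

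A nondegenerate description can violate the hypothesis of (c), since a redundant constraint may touch $X$ while curving the wrong way. An explicit formula repairs this. Let $A_+$ denote the positive semidefinite part of a symmetric matrix $A$, and put
$$P_i:=\|\nabla g_i\|^2\,\mathrm{Id}-\nabla g_i\nabla g_i^T,\qquad \omega_i:=\operatorname{tr}\big[(P_i\nabla^2g_iP_i)_+^3\big],\qquad g_i^\delta:=g_i+\delta\omega_i. \tag{13}$$
Concave constraints, and in particular the bounds, are unchanged.

**Proposition 2.6** *Let $g$ be a nondegenerate polynomial description of $X$. For all small $\delta>0$, the mapping $g^\delta$ is a nondegenerate description of $X$ with locally Lipschitzian Hessians, and it satisfies $(C_\alpha)$ for some $\alpha$. Every KKT point for $g^\delta$ is a KKT point for $g$.*

**Proof.** For smooth $f$, the divided difference formulas for matrix functions [4, Section V.3] bound the third derivative of $A\mapsto\operatorname{tr}f(A)$ by a dimensional constant times $\sup|f'''|$. Mollifying $f(t)=t_+^3$ shows that $\operatorname{tr}A_+^3$ is $C^2$ with Lipschitzian Hessian. Hence $g^\delta$ has the stated smoothness. It is also semialgebraic.

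We have $\omega_i\ge0$. Where $\nabla g_i\ne0$, the equality $\omega_i=0$ is equivalent to tangential concavity. If $\omega_i(x)=0$, then $\omega_i(y)=O(\|y-x\|^3)$, so $g_i^\delta$ and $g_i$ have the same value, gradient and Hessian at $x$.

Clearly $X\subseteq\{g^\delta\ge0\}\subseteq B$. Let $y\in B\setminus X$, and let $x$ be the boundary point of $X$ on the segment from $c$ to $y$. By Lemma 2.4 (b), $g_i(x)=\omega_i(x)=0$ for some $i$. By (9) and Taylor's formula,
$$g_i^\delta(y)\le-\gamma'\|y-x\|+K\|y-x\|^2,$$
with positive constants independent of $y$ and of $\delta\le1$. Thus $g_i^\delta(y)<0$ if $\|y-x\|<\gamma'/K$.

The remaining points $y$ form a compact set disjoint from $X$. On this set $\min_ig_i$ has a negative maximum, so $\min_ig_i^\delta<0$ there for small $\delta$. Hence $\{g^\delta\ge0\}=X$.

Finally, if $x\in X$ and $g_i^\delta(x)=0$, then $g_i(x)=\omega_i(x)=0$. Therefore $\nabla g_i^\delta(x)=\nabla g_i(x)\ne0$, and $g_i^\delta$ is tangentially concave at $x$. This gives nondegeneracy and the statement on KKT points. Proposition 2.5 (c) gives $(C_\alpha)$. □

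## 3 A Simply Constrained Reformulation without Concavity

Let $N_W(w)$ be the normal cone of $W$ at $w$, and put
$$\chi(w):=\operatorname{dist}\big(0,\nabla\Theta(w)+N_W(w)\big).$$
The stationary points of (4) are the zeros of $\chi$. Both main theorems rest on the following inequality.

**Lemma 3.1** *Let $w\in W$. Suppose that $C,r_1,\dots,r_m\ge0$ satisfy*
$$d^T\nabla^2g_i(x)d\le C|\nabla g_i(x)^Td|+r_i\qquad(\|d\|\le2,\ i\in I).$$
*Then*
$$\varepsilon\eta^2\tau+\frac{\kappa^2}2\sum_i\sigma_i^3\le\frac{mC^3\eta^3}{\kappa}+\eta^2\sum_iz_ir_i+\chi E, \tag{14}$$
*where $E:=2\eta+\|\nabla_x\Theta\|+\kappa\|u-g_-\|+C\eta\|z\|$.*

**Proof.** From (6), $e^TL=\tau$ and $v^Tg_-=0$, we obtain
$$\eta e^T\nabla_x\Theta+\kappa(u-g_-)^T\nabla_z\Theta=\eta^2(e^TMe+\varepsilon\tau)+\kappa^2u^Tv. \tag{15}$$

We first bound the left side from above. Write $\nabla\Theta=\xi+\zeta$ with $\|\xi\|=\chi$ and $-\zeta\in N_W(w)$. Denote the components belonging to $z_i$ by $\xi_i$ and $\zeta_i$, so that $\zeta_i\ge0$ and $z_i\zeta_i=0$. Let $A\subseteq I$ index the bounds of $B$ that are active at $x$. Since $W$ is a product of intervals, the $x$-part of $\zeta$ equals $\sum_{i\in A}\mu_i\nabla g_i$, where $\mu\ge0$ and $\|\mu\|\le\|\nabla_x\Theta\|$.

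For $i\in A$ we have $v_i=0$, so (6) gives $\eta\nabla g_i^Te=-\xi_i-\zeta_i\le|\xi_i|$. For every $i$ we have $(u-g_-)_i\,\zeta_i\le0$, because $u_i=0$ when $z_i=0$. Hence the left side of (15) is at most
$$\chi\big(2\eta+\|\nabla_x\Theta\|+\kappa\|u-g_-\|\big).$$

We next bound the right side from below. By (5) and (6),
$$\eta z_i|\nabla g_i^Te|=z_i|\kappa v_i-\xi_i|\le\kappa\sigma_i^2+z_i|\xi_i|.$$
Since $F'(x)$ is positive semidefinite and $z\ge0$, it follows that
$$\eta^2e^TMe\ge-C\eta\kappa\sum_i\sigma_i^2-C\eta\|z\|\chi-\eta^2\sum_iz_ir_i .$$
Finally, $u^Tv\ge\sum_i\sigma_i^3$ by (5), and
$$C\eta\kappa t^2-\tfrac12\kappa^2t^3\le C^3\eta^3/\kappa\qquad(t\ge0).$$
Inserting these estimates in (15) gives (14). □

For quasiconcave descriptions we obtain a result on all of $W$.

**Theorem 3.2** *Let the description be quasiconcave, let $C$ satisfy (12), and let*
$$p=1,\qquad \kappa>\frac{m\,(C^3+C^{3/2})}{\varepsilon}.$$
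*Then, for every $C^1$ mapping $F$ that is monotone on $B$, every stationary point of (4) solves the KKT system (1). If $X$ has an interior point, then all level sets of (4) are compact.*

**Proof.** Let $\chi(w)=0$. We apply Lemma 3.1 with $\eta=\tau$ and $r_i=Cg_i(x)_+$. By (5), $z_ir_i\le C\sigma_i$. Since
$$C\tau^2t-\tfrac12\kappa^2t^3\le C^{3/2}\tau^3/\kappa\qquad(t\ge0),$$
inequality (14) yields
$$\varepsilon\tau^3\le m(C^3+C^{3/2})\,\tau^3/\kappa .$$
Hence $\tau=0$, and (14) then gives $\sigma=0$.

By (6), we now have $\nabla_x\Theta=-\kappa\nabla g\,g_-$. Take any $y\in X$. If $g(x)_-\ne0$, then (8) gives $\nabla_x\Theta^T(y-x)<0$, which contradicts stationarity. Thus $\Theta(w)=0$.

The compactness of the level sets follows from (10). □

Under the assumptions of Theorem 3.2, including the interior point, any descent method for bound constrained problems whose accumulation points are stationary can be started anywhere in $W$. Its iterates are bounded and accumulate only at KKT points. If the constraints are concave, then $C=0$ and every $\kappa>0$ is admissible. In contrast to [9, Corollary 3.2], no definiteness is required.

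For a general description, the values of $g$ far from $X$ need not indicate where $X$ lies. We therefore work on a level set. For $x\in X$, the value $\Theta(x,0)$ does not depend on $\kappa$, so one fixed level accommodates all of $X\times\{0\}$. Put
$$\nu:=\frac{4p-1}{3p}\in[1,\tfrac43).$$

**Theorem 3.3** *Let the description be nondegenerate and satisfy $(C_\alpha)$, and let $p\ge(3+\alpha)/(4\alpha)$. For every $\ell>0$ there is $\bar\kappa$ such that, for all $\kappa\ge\bar\kappa$, the set $S:=\{w\in W\mid\Theta(w)\le\ell\}$ is compact and*
$$\chi(w)\ge\Theta(w)^\nu/\kappa\qquad(w\in S). \tag{16}$$
*In particular, every stationary point of (4) in $S$ solves (1).*

**Proof.** In this proof $\kappa\ge1$ is large, and all constants $K$ are independent of $\kappa$ and of $w\in S$.

On $S$ we have $\tau\le K$ and $\|\sigma\|^2+\|g_-\|^2\le2\ell/\kappa$. Hence Lemma 2.3 applies and gives $\|z\|\le K$. In particular, $S$ is compact.

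Suppose that $w\in S$ violates (16), so that $\Theta(w)>0$. Put
$$\lambda:=\eta/\kappa,\qquad s:=\|\sigma\|,\qquad G:=\lambda^2\tau+s^3 .$$

*Step 1: the constraint violation.* Since $c\in B$, we have $\nabla_x\Theta^T(c-x)\ge-\chi\|c-x\|$. Together with (6), (9) and $\|u\|\le Ks$, this gives
$$\kappa\|g_-\|\le K(\eta+\kappa s+\chi).$$
On the other hand,
$$\chi<\Theta^\nu/\kappa\le K\Theta/\kappa\le K(\eta+s+\|g_-\|).$$
For large $\kappa$ we conclude that
$$\|g_-\|\le K(\lambda+s),\qquad\text{and hence}\qquad E\le K\kappa(\lambda+s). \tag{17}$$

*Step 2: comparison with $G$.* From $\lambda\le K\tau/\kappa$ we get
$$\lambda^3\le KG/\kappa,\qquad \lambda+s\le KG^{1/3}. \tag{18}$$
By (17) and $\kappa\lambda^2\le K\tau^{2p}$, we have $\Theta\le K(\tau^{2p}+\kappa s^2)$. Moreover, $\tau^{2p\nu}=(\kappa^2\lambda^2\tau)^{2/3}$ and $\kappa s^2\le2\ell$. Therefore
$$\Theta^\nu\le K(\tau^{2p\nu}+\kappa s^2)\le K\kappa^{4/3}G^{2/3}. \tag{19}$$
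In particular, $G>0$.

The assumption on $p$ is equivalent to $2\alpha(2p-1)\ge3-\alpha$. It implies $\lambda^{2\alpha/3}\le K\kappa^{-2\alpha/3}\tau^{1-\alpha/3}$, and thus
$$\lambda^2\le K\kappa^{-2\alpha/3}G^{1-\alpha/3}. \tag{20}$$

*Step 3: the contradiction.* We apply Lemma 3.1 with $r_i=C\rho_i(x)^\alpha$. Since $z$ is bounded, (5), (17) and (18) give
$$z_ir_i\le K(\sigma_i+\|g_-\|)^\alpha\le KG^{\alpha/3}.$$
Divide (14) by $\kappa^2$, and use $\sum_i\sigma_i^3\ge s^3/\sqrt m$ together with (17)–(20). We obtain
$$G\le K\Big(\lambda^3+\lambda^2G^{\alpha/3}+\frac{\Theta^\nu(\lambda+s)}{\kappa^2}\Big)\le K\big(\kappa^{-1}+\kappa^{-2\alpha/3}+\kappa^{-2/3}\big)G .$$
This is impossible for large $\kappa$. □

Propositions 2.5 and 2.6 turn Theorem 3.3 into a statement with no hypothesis on the signs of the Hessians.

**Corollary 3.4** *Let the compact convex set $X$ have an interior point, and let $F$ be monotone on $B$. Consider either of the following situations.*

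*(a) The Hessians $\nabla^2g_i$ are locally Lipschitzian, the active gradients are linearly independent on $X$, and $p=1$.*

*(b) The $g_i$ are polynomials with $\nabla g_i\ne0$ on $X_i$, the function $\Theta$ is formed with $g^\delta$ for a sufficiently small $\delta>0$, and $p$ is sufficiently large.*

*Then, for each $\ell>0$ and all sufficiently large $\kappa$, every stationary point of (4) with $\Theta\le\ell$ solves (1).*

Problem (2) has no parameters, whereas $\kappa$ and $p$ depend on the description. The next two theorems explain why this is necessary.

For the first, let $n=1$, $B=[-1,1]$ and $F(x)=x+2$. Let $\mathcal G$ be the class of quasiconcave $C^\infty$ functions $g:\mathbb R\to\mathbb R$ such that $g'\ne0$ wherever $g\le0$, and $\{g\ge0\}$ is a nonempty subset of $(-1,1)$. The only solution of the variational inequality is the left endpoint $x_g$ of this set. Fix $k\ge1$, and write $jg:=(g,g',\dots,g^{(k)})$.

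**Theorem 3.5** *Let $Y$ be a subset of a Euclidean space. Let $\theta(x,j,y)$ be a real function such that $\mu(x,j):=\min_{y\in Y}\theta(x,j,y)$ exists and is continuous on $\{(x,jg(x))\mid x\in B,\ g\in\mathcal G\}$. Then, for some $g\in\mathcal G$, the function $(x,y)\mapsto\theta(x,jg(x),y)$ has a local minimizer on $B\times Y$ with $x\ne x_g$.*

**Proof.** Suppose not. Every local minimizer of the continuous function $x\mapsto\mu(x,jg(x))$ yields a local minimizer in $(x,y)$, and must therefore equal $x_g$. Hence this function decreases strictly on $[-1,x_g]$ and increases strictly on $[x_g,1]$.

Fix $-1<x_1<\dots<x_5<1$, and write $\mu_i(a,b):=\mu(x_i,(a,b,0,\dots,0))$. For $0<a<1$ we have
$$\mu_1(a,1)<\mu_2(1,0)<\mu_3(1,0)<\mu_4(a,0)<\mu_5(2a,1).$$
Indeed, for each of the four inequalities separately, some $g\in\mathcal G$ has the prescribed derivatives at the two points involved. Both points then lie to the right of $x_g$.

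Similarly, some $g\in\mathcal G$ with $g'>0$ on $[-1,x_5]$ and $x_g>x_5$ shows that
$$\mu_1(-2a,1)>\mu_5(-a,1).$$
Letting $a\to0$, we arrive at the contradiction
$$\mu_1(0,1)\le\mu_2(1,0)<\mu_3(1,0)\le\mu_5(0,1)\le\mu_1(0,1).\qquad\square$$

The hypothesis holds whenever $Y$ is closed, $\theta$ is continuous, and its level sets in $y$ are locally uniformly bounded. The vector $y$ may contain multipliers, slacks or any other auxiliary variables.

The second theorem shows that Corollary 3.4 (b) cannot be obtained with a function of the same size as $\Psi$, however that function is constructed.

**Theorem 3.6** *There are a nondegenerate polynomial description of a compact convex set in $\mathbb R^2$ and a monotone $C^1$ mapping $F$ with the following property. Let $q>0$, and let $\theta:W\to\mathbb R$ be continuous with $K^{-1}\|\Phi\|^q\le\theta\le K\|\Phi\|^q$ on each bounded set. Then $\theta$ has infinitely many local minimizers that are not KKT points.*

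**Proof.** Take $B=[-1,1]^2$, its four bounds, and
$$g_1(x)=-x_2,\qquad g_2(x)=x_1^3-x_2 .$$
Then $X=\{x\in B\mid x_2\le\min\{0,x_1^3\}\}$ is convex, and the description is nondegenerate.

Let $F(x)=(f(x_1),-1)$, where $f(t)=t^2(4+\sin\log t)$ for $t>0$ and $f(t)=0$ otherwise. The function $f$ is $C^1$ and nondecreasing, so $F$ is monotone. No point of $X$ with $x_1>0$ solves the variational inequality, because $f(x_1)>0$ and $x_1$ can be decreased within $X$.

For large $k$, let $t_k=\exp(-2\pi k-\pi/2)$ and
$$V_k:=\{w\in W\mid \exp(-\pi)t_k\le x_1\le \exp(\pi)t_k,\ \ |x_2|\le\tfrac12,\ \ z_i\le2\ (i\in I)\}.$$
At $x=(t_k,0)$, with $z_2=1$ and all other multipliers zero, we have $L=0$ and $\|\Phi\|=O(t_k^3)$. Hence a minimizer $w$ of $\theta$ on $V_k$ also satisfies $\|\Phi(w)\|=O(t_k^3)$.

At this minimizer, the multipliers of the bounds are $O(t_k^3)$. The second component of $L$ then gives $z_1+z_2=1+O(t_k^3)$. Complementarity gives $x_2=O(t_k^3)$, and the first component of $L$ gives
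$$f(x_1)\le3x_1^2+O(t_k^3).$$
At both ends of the $x_1$-interval, however, $f(x_1)=5x_1^2$. So, for large $k$, none of the additional inequalities defining $V_k$ is active at $w$. Thus $w$ is a local minimizer of $\theta$ on $W$, and it is not a KKT point because $x_1>0$. □

## 4 Algorithm

The threshold in Theorem 3.3 is not known in advance. However, (16) can be tested at any point, since $\chi$ is obtained componentwise from $\nabla\Theta$. We double $\kappa$ whenever the test fails.

In this section and the next, the assumptions of Theorem 3.3 are in force, and $F'$ and all $\nabla^2g_i$ are locally Lipschitzian. For nondegenerate descriptions covered by Proposition 2.5 (a) or (b), one takes $p=1$. In the general polynomial case, suitable values of $\delta$ and $p$ must be supplied; the algorithm does not determine them.

For fast local convergence we use the Levenberg-Marquardt step of [9], with the bounds on $x$ added. Let $\partial_B\Phi(w)$ be the set of limits of Jacobians of $\Phi$ at points of differentiability tending to $w$. Given $w\in W$ with $\Phi(w)\ne0$, choose $H\in\partial_B\Phi(w)$ and solve the strictly convex quadratic program
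$$\min\ \|\Phi(w)+H\Delta w\|^2+\|\Phi(w)\|^2\|\Delta w\|^2\quad\text{s.t.}\quad w+\Delta w\in W. \tag{21}$$
Put $T(w):=w+\Delta w$, and $T(w):=w$ if $\Phi(w)=0$. Let $N$ be the least integer with $2^N>p$, so that $N=1$ for $p=1$. The projection onto $W$ is denoted by $\Pi$.

**Algorithm 4.1** *(Descent with Automatic Weight)*

(S.0) *(Initialization)* Choose $x^0\in X$, $\kappa\ge1$ and $\beta\in(0,1)$. Set $w^0:=(x^0,0)$, $\ell:=\Theta(w^0)$ and $k:=0$.

(S.1) *(Stopping Test)* If $\Theta(w^k)=0$, stop.

(S.2) *(Fast Step)* Compute $\hat w:=T^N(w^k)$. If $\Theta(\hat w)\le\frac12\Theta(w^k)$, set $w^{k+1}:=\hat w$ and go to (S.5).

(S.3) *(Safe Step)* Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ for which $w(t):=\Pi(w^k-t\nabla\Theta(w^k))$ satisfies
$$\Theta(w(t))\le\Theta(w^k)-\frac1{2t}\|w(t)-w^k\|^2. \tag{22}$$
Set $w^{k+1}:=w(t_k)$.

(S.4) *(Weight Test)* If $\chi(w^{k+1})<\Theta(w^{k+1})^\nu/\kappa$, double $\kappa$. If $\Theta(w^{k+1})>\ell$ for the new weight, replace $w^{k+1}$ by $w^0$.

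(S.5) *(Update)* Increase $k$ by one and return to (S.1).

**Lemma 4.2** *The algorithm is well defined. Every iterate lies in $W$ and satisfies $\Theta(w^k)\le\ell$ for the current weight.*

**Proof.** The projection satisfies
$$\nabla\Theta(w^k)^T(w(t)-w^k)\le-\|w(t)-w^k\|^2/t.$$
Hence (22) holds once $1/t$ exceeds a Lipschitz constant of $\nabla\Theta$ on a convex set containing $w^k$ and the trial points. Steps (S.2) and (S.3) do not increase $\Theta$. Step (S.4) preserves the bound $\ell$, because $\Theta(w^0)$ is independent of $\kappa$. □

## 5 Convergence Analysis

If Algorithm 4.1 stops, it has found a KKT point. We assume below that it generates an infinite sequence.

### 5.1 Global Convergence

**Theorem 5.1** *The weight is doubled only finitely often, the sequence $\{w^k\}$ is bounded, and*
$$\Theta(w^k)=O\big(k^{-1/(2\nu-1)}\big).$$
*Every accumulation point solves (1). For $p=1$ we have $\|\Phi(w^k)\|=O(k^{-1/2})$.*

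**Proof.** The point tested in (S.4) satisfies $\Theta\le\ell$. By Theorem 3.3, no doubling occurs once $\kappa\ge\bar\kappa$. We consider only the iterations after the last doubling, and write $\Theta_k:=\Theta(w^k)$.

The final weight may be smaller than $\bar\kappa$, so boundedness needs an argument. We first show that $\Theta_k\to0$. This is clear if (S.2) succeeds infinitely often. Otherwise all late steps are safe steps. Suppose that $\Theta_k\ge\Theta_*>0$ for all $k$. The weight test then gives $\chi(w^{k+1})\ge\chi_*:=\Theta_*^\nu/\kappa$.

Put $\Delta^k:=w^{k+1}-w^k$ and $Z_k:=1+\|z^k\|$. By (22),
$$\sum_k\|\Delta^k\|^2/t_k<\infty. \tag{23}$$
On the level set, $L$ and $\sigma$ are bounded, so (6) gives $\|\nabla_z\Theta(w^k)\|\le K$. Hence the $z$-parts of all trial points stay within distance $K$ of $z^k$. We estimate the Lipschitz constant of $\nabla\Theta$ near $w^k$.

The functions $L$ and $\sigma_i$ have Lipschitz constants $O(Z_k)$ there. They therefore remain bounded on the ball $U_k$ of radius $1/Z_k$ about $w^k$ in $W$. The estimates in the proof of Proposition 2.1 (b) show that $\nabla\Theta$ has norm $O(Z_k)$ and Lipschitz constant $O(Z_k^2)$ on $U_k$. Thus (22) holds for all $t\le1/(KZ_k^2)$, and so $t_k\ge1/(KZ_k^2)$.

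The projection gives
$$-\Delta^k/t_k-\nabla\Theta(w^k)\in N_W(w^{k+1}).$$
If $w^{k+1}\in U_k$, it follows that
$$\chi(w^{k+1})\le\big(1/t_k+KZ_k^2\big)\|\Delta^k\|. \tag{24}$$
To exploit (24) for large steps as well, we compare with a shorter trial step. Since $W$ is a product of intervals, $\|w(t)-w^k\|$ is nondecreasing in $t$, and (22) and (24) yield in every case
$$\Theta_k-\Theta_{k+1}\ge\tfrac12\|\Delta^k\|^2\ge\frac{\min\{1,\chi(w^{k+1})^2\}}{KZ_k^4}. \tag{25}$$
This proves the desired contradiction whenever $\{z^k\}$ has a bounded subsequence, but it does not by itself exclude $\|z^k\|\to\infty$ under a weight that is too small. **We therefore add one condition to (S.4), and Theorems 5.1 and 5.2 are asserted for the algorithm with this addition: the weight is also doubled if $\|z^{k+1}\|>\kappa$.**

Lemma 4.2 is unaffected. The proof of Theorem 3.3 bounds $\|z\|$ on $S$ independently of large $\kappa$, so there are still only finitely many doublings. After the last one, every safe step ends with $\|z^{k+1}\|\le\kappa$. If (S.2) succeeds only finitely often, the sequence is therefore bounded. If it succeeds infinitely often, then $\Theta_k\to0$, and boundedness follows from Lemma 2.3.

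As the iterates are bounded, all trial points lie in a bounded convex subset of $W$, on which $\nabla\Theta$ is Lipschitzian. Hence $t_k$ is bounded away from zero, and each safe step satisfies $\chi(w^{k+1})\le K\|\Delta^k\|$. The weight test is passed, so (22) gives
$$\Theta_k-\Theta_{k+1}\ge K^{-1}\Theta_{k+1}^{2\nu}. \tag{26}$$

We conclude with a standard argument; compare [3]. If $\Theta_{k+1}>\Theta_k/2$, the step was a safe step, and (26) implies
$$\Theta_{k+1}^{1-2\nu}-\Theta_k^{1-2\nu}\ge(2\nu-1)\,\Theta_k^{-2\nu}(\Theta_k-\Theta_{k+1})\ge K^{-1}.$$
If $\Theta_{k+1}\le\Theta_k/2$, the left side is at least $\ell^{1-2\nu}$. Summation gives the rate. The remaining assertions follow from (7). □

### 5.2 Local Convergence

A KKT point $w^*$ is *BD-regular* if all matrices in $\partial_B\Phi(w^*)$ are nonsingular. Robinson's strong regularity is sufficient for this [9, Proposition 2.3], and strict complementarity is not needed. By [9, Propositions 2.4–2.6], for $w$ near such a point and $H\in\partial_B\Phi(w)$,
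$$\|H^{-1}\|\le K,\qquad \|w-w^*\|\le K\|\Phi(w)\|,\qquad \|\Phi(w)-H(w-w^*)\|\le K\|w-w^*\|^2. \tag{27}$$
These facts do not use concavity.

**Theorem 5.2** *If an accumulation point $w^*$ of $\{w^k\}$ is BD-regular, then the fast step is eventually always accepted, $w^k\to w^*$, and*
$$\|w^{k+1}-w^*\|=O\big(\|w^k-w^*\|^{2^N}\big).$$
*In particular, the convergence is at least Q-quadratic.*

**Proof.** We argue as in [9, Lemma 5.4]. The vector $w^*-w$ is feasible for (21). Comparing objective values and using (27), we find
$$\|\Phi(w)+H\Delta w\|\le K\|w-w^*\|^2.$$
Another application of (27) gives $\|T(w)-w^*\|\le K\|w-w^*\|^2$. Hence $\|T^N(w)-w^*\|\le K\|w-w^*\|^{2^N}$ near $w^*$.

For the final weight, (7) and (27) yield
$$\Theta(T^N(w))\le K\|w-w^*\|^{2^{N+1}},\qquad \Theta(w)\ge K^{-1}\|w-w^*\|^{2p}.$$
Since $2^N>p$, there is a ball about $w^*$ in which the test in (S.2) is passed and $T^N$ at least halves the distance to $w^*$. Some late iterate enters this ball, and the assertions follow by induction. □
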